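\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Defi}[thm]{Definition}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\HS}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\YES}{\mathsf{YES}}
\newcommand{\NO}{\mathsf{NO}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\IL}{\textsc{IsLiteral}}
\title{Distribution-Free Testing of Sparse Halfspaces over $\R^n$:\\
Three Features Make It as Hard as Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
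\begin{document}
\maketitle

\begin{abstract}
We study distribution-free testing of halfspaces on $\R^n$ with at most
$k$ nonzero weights, using samples and adaptive membership queries. On
the Boolean cube these functions, like juntas, can be tested at a cost
independent of $n$. We show that for real features this is possible
only when $k=1$. At every sufficiently small constant accuracy, the
query complexity is $\Theta(1)$ for $k=1$, lies between
$\Omega((\log\log n)^{1/3})$ and $O(\log\log n)$ for $k=2$, and is
$\Theta(k\log(n/k))$ for all $3\le k\le n/2$. In the last range, testing
with queries is therefore as expensive as PAC learning from random
examples. The lower bounds allow two-sided error, and each uses one
fixed distribution that the tester may know. The main proof applies
polynomial partitioning to each query, in order to build a function
that is far from all sparse halfspaces but answers short query
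sequences as one would.
\end{abstract}

\section{Introduction}
A function $f:\R^n\to\{0,1\}$ is a \emph{$k$-sparse halfspace} if
$f(x)=\one[w\cdot x\ge\theta]$ for a vector $w$ with at most $k$ nonzero
entries. Write $\HS_k$ for this class. A distribution-free
tester~\cite{ggr} must distinguish members of $\HS_k$ from functions
that are $\epsilon$-far from it under an arbitrary distribution $\D$.
It can sample $\D$ and evaluate $f$ anywhere. For constant $\epsilon$
and $k\le n/2$, the class can be learned from $O(k\log(n/k))$ labeled
samples. We ask whether testing is cheaper, and in particular whether
its cost must depend on $n$.

Junta testing suggests that it need not. Liu, Chen, Servedio, Sheng, and
Xie~\cite{liu} tested Boolean $k$-juntas under arbitrary distributions
with $\widetilde O(k^2)/\epsilon$ queries. Bshouty~\cite{bshouty19}
obtained $\widetilde O(k/\epsilon)$ with two-sided error, and
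Zhang~\cite{zhang} obtained $O(k^2\log(k+1)+k/\epsilon)$ with one-sided
error. These testers never identify a relevant coordinate. They isolate
a restriction of $f$ that is close to a literal, and use it to decide
on which side of a chosen partition the coordinate lies. The method
extends to many subclasses of juntas~\cite{bshouty20}, including sparse
halfspaces on $\{0,1\}^n$.

Real features cause no difficulty under the standard Gaussian. There
one can combine a junta tester~\cite{blais09,arora} with a halfspace
tester~\cite{mors}, because a halfspace close to a junta stays close to
it after a suitable fixing of the other coordinates. Under arbitrary
distributions, Chen and Patel~\cite{chenpatel} proved that general
halfspaces on $\R^n$ need $\widetilde\Omega(n)$ queries. For $\HS_k$
this gives $\widetilde\Omega(k)$. We know of no earlier lower bound for
$\HS_k$ with membership queries that grows with $n$ when $k$ is fixed.

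\subsection{Our Main Results}
Upper bounds count both samples and evaluations of $f$. Lower bounds
count only evaluations. Testers may compute with exact real numbers,
and their running time is unrestricted.

\begin{thm}[Three or more features]\label{thm:three}
There is an absolute constant $\epsilon_0>0$ with the following
property. For all $3\le k\le n/2$ there is a distribution $\D$ on $\R^n$
under which every tester for $\HS_k$ at accuracy $\epsilon_0$ makes
\[
\Omega\bigl(k\log(n/k)\bigr)
\]
queries. This holds for adaptive two-sided testers that know $\D$.
\end{thm}

For fixed accuracy, the bound is attained by drawing labeled samples
and checking that they are consistent with $\HS_k$. Membership queries,
two-sided error, and knowledge of $\D$ therefore save at most a constant
factor in the worst case. The condition $k\ge3$ is necessary.

\begin{thm}[Testers for one and two features]\label{thm:upper}
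For $0<\epsilon\le1$ and $n\ge16$, there are two-sided distribution-free
testers for $\HS_1$ with $\operatorname{poly}(1/\epsilon)$ queries and
for $\HS_2$ with $\operatorname{poly}(1/\epsilon)\log\log n$ queries.
\end{thm}

Some dependence on $n$ remains even for two features.

\begin{thm}[Two features]\label{thm:two}
For all sufficiently large $n$ there is a distribution $\D$ on $\R^n$
under which every tester for $\HS_2$ at accuracy $1/8$ makes
$\Omega((\log\log n)^{1/3})$ queries. This holds for adaptive two-sided
testers that know $\D$, even if they are required to accept only the
comparisons $\one[x_i\ge x_j]$.
\end{thm}

\begin{cor}[Three regimes]\label{cor:regimes}
For fixed $0<\epsilon\le\min\{\epsilon_0,1/8\}$, the distribution-free
query complexity of testing $\HS_k$ is
\[
\Theta(1)\ \ (k=1),\qquad
(\log\log n)^{\Theta(1)}\ \ (k=2),\qquad
\Theta\bigl(k\log(n/k)\bigr)\ \ (3\le k\le n/2).
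\]
\end{cor}

We do not determine the exponent for $k=2$ or the optimal dependence on
$\epsilon$. Table~\ref{tab:results} compares the bounds.

\begin{table}[tb]
\centering
\caption{Testing $k$-sparse halfspaces at small constant accuracy, for
$k\le n/2$.}\label{tab:results}
\begin{tabular}{@{}lll@{}}
\toprule
Distribution & Scope / source & Query bound\\
\midrule
Arbitrary on $\{0,1\}^n$ & From~\cite{bshouty20} & independent of $n$\\
Standard Gaussian & From~\cite{arora,mors} & independent of $n$\\
Arbitrary on $\R^n$ & From learning~\cite{behw} & $O(k\log(n/k))$\\
Arbitrary on $\R^n$ & From~\cite{chenpatel} & $\widetilde\Omega(k)$\\
Arbitrary on $\R^n$ & This paper, $k=1$ & $O(1)$\\
Arbitrary on $\R^n$ & This paper, $k=2$ &
 $\Omega((\log\log n)^{1/3})$, $O(\log\log n)$\\
Arbitrary on $\R^n$ & This paper, $k\ge3$ & $\Omega(k\log(n/k))$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Further Related Work}
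Without membership queries, distribution-free testing of general
halfspaces takes $\Theta(n/\epsilon)$ samples~\cite{cfhps}, which
sharpens a bound of Blais, Ferreira Pinto Jr., and Harms~\cite{bfh}.
Chen, De, and Servedio~\cite{cds} test the sparsity of noisy linear
functions from samples, and give settings that need
$\widetilde\Omega(\log n)$ of them. These results do not constrain a
tester that chooses its queries. Because our hard distributions are
fixed, our lower bounds also hold for distribution-robust
testing~\cite{cfhs} with respect to those distributions.

Blais, Brody, and Matulef~\cite{bbm} introduced reductions from
communication complexity to testing. Low-dimensional halfspace problems
are known to be hard for randomized communication~\cite{hhl}.
G\"o\"os, Harms, Richter, and Sofronova~\cite{ghrs} prove hardness of
integer point--line incidence by comparing incident pairs with slightly
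shifted pairs. We use a continuous version of that comparison. Our
two-feature instances place the first difference of two strings at a
random position, as is usual for the greater-than
problem~\cite{viola}. These communication bounds do not by themselves
give testing bounds, for a reason explained next.

\subsection{Technical Overview}
We start from the fact that literal localization works for \emph{every}
fixed partition~\cite[Section 4.2]{zhang}. Think of each relevant
coordinate as a player who sees only its own entries in the samples.
Localization lets that player announce any bit, at constant cost and
with constant error. A tester can thus run a communication protocol
among the relevant coordinates. One player can check alone that the
samples fit a halfspace. Two players need to compare $O(\log n)$-bit
numbers. Three players face the harder task of deciding on which side
of a line a point lies.

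The converse is the difficulty. A single membership query to a true
halfspace reveals the side of the line, so queries cannot all be
simulated with little communication. A hard function must give a false
answer at one sample. It must then continue the falsehood consistently
on perturbations of that sample and on its nonlinear transformations.

For $k\ge3$, Alice holds a planar line and Bob holds a point that is
either on it or slightly above it. Each query lifts both to $\R^3$ and
asks which is higher. We apply polynomial partitioning~\cite{guthkatz}
to Bob's possible lifted points. Following an idea of Aronov and
Sharir~\cite{aronovsharir}, we measure height by counting the sheets of
the partitioning surface that lie underneath. Comparing these counts
almost always gives the true answer when the point is on the line. We
\emph{define} the hard function by the same comparison when it is not.
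A Fourier estimate shows that $o(\log N)$ comparisons cannot detect a
shift of order $1/N$. Finally, we spread the digits of the line and the
point over $k$ hidden coordinates, which gives
$\log N=\Omega(k\log(n/k))$. An error-correcting code keeps the distance
from $\HS_k$ constant.

For $k=2$, a query is itself a comparison, so another argument is
needed. The hard function combines a false prefix of one string with
true but coarse information about its query value. The boundary between
the two is set at a random scale. With high probability each query can
expose it at only a few scales.

\paragraph{Organization.}
Section~\ref{sec:prelim} gives the model and tools.
Section~\ref{sec:tester} presents the testers.
Sections~\ref{sec:three} and~\ref{sec:two} prove the two lower bounds and
can be read independently. Appendix~\ref{sec:levels} proves an algebraic
fact used in Section~\ref{sec:three}.

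\section{Preliminaries}\label{sec:prelim}
For $I\subseteq[n]$, let $\one_I$ be its indicator vector, let
$y(I)=\sum_{i\in I}y_i$, and let $\R^I$ be the space of vectors supported
on $I$. A function $f$ is \emph{$\epsilon$-far} if
$\Pr_{x\sim\D}[f(x)\ne h(x)]\ge\epsilon$ for every $h\in\HS_k$.

\begin{Defi}[Tester]
A tester for $\HS_k$ under $\D$ at accuracy $\epsilon$ accepts each
$f\in\HS_k$, and rejects each measurable $\epsilon$-far $f$, with
probability at least $2/3$. It is distribution-free if it does so for
every $\D$, given only samples from $\D$.
\end{Defi}

We use four published results.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=2pt]
\item\label{f:vc} If $f$ has distance at least $\epsilon$ from a class
of halfspaces of VC dimension $V$, then with probability at least $0.99$
no member agrees with $f$ on $O((V/\epsilon)\log(2/\epsilon))$
independent samples~\cite{behw}.
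\item\label{f:search} Binary search among $b$ positions, with
comparisons that are independently correct with probability at least
$2/3$, has error at most $\delta$ after $O(\log(b/\delta))$
comparisons~\cite{frpu}.
\item\label{f:partition} For every finite $X\subset\R^3$ and $d\ge1$
there is a nonzero polynomial $P$ of degree at most $d$ such that each
connected component of $\{P\ne0\}$ contains $O(|X|/d^3)$ points of
$X$~\cite{guthkatz}.
\item\label{f:code} Asymptotically good codes have linear-size
encoders~\cite{spielman}. Hence there is an integer $C_0$ such that, for
every $m$, some Boolean circuit of fan-in two has $m$ inputs and at most
$C_0m$ nodes, and any two distinct input strings give different values
to at least $m/C_0$ nodes. For $m=1$ we take a single input node.
\end{enumerate}
By Sauer's lemma, $\HS_k$ induces at most
$\binom nk(eV/(k+1))^{k+1}$ labelings on $V>k$ points. Its VC dimension
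is therefore $O(k\log(n/k))$ for $k\le n/2$, and \ref{f:vc} gives the
last upper bound in Corollary~\ref{cor:regimes}.

A tester that knows $\D$ can generate its own samples. It is then a
distribution over binary decision trees, and a tree of depth $Q$
contains fewer than $2^Q$ queries. Both lower bounds use distributions
$\YES$ and $\NO$ on a hidden input. That input determines an
\emph{honest} function $h\in\HS_k$ and a \emph{surrogate} function $F$.

\begin{lem}[Surrogate principle]\label{lem:principle}
Suppose $F$ is always $\epsilon$-far under $\NO$, and every tree of depth
$Q$ satisfies the following.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Under $\YES$, its outputs on $h$ and $F$ differ with probability
at most $1/10$.
\item Its probabilities of accepting $F$ under $\YES$ and $\NO$ differ
by at most $1/10$.
\end{enumerate}
Then no tester under $\D$ at accuracy $\epsilon$ makes at most $Q$ queries.
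\end{lem}
\begin{proof}
Such a tester would accept $F$ under $\NO$ with probability at least
$2/3-2/10>1/3$.
\end{proof}

\section{A tester for one and two features}\label{sec:tester}
\subsection{Subroutines for testing and locating the literal}
Let $f(x)\ne f(x')$ and $B=\{i:x_i\ne x'_i\}$. The \emph{section} of this
pair is the function $g:\{0,1\}^B\to\{0,1\}$ that evaluates $f$ at the
point with entries $x'_i$ where $u_i=1$ and $x_i$ elsewhere. It is
\emph{special} if it is $1/8$-close, under the uniform distribution, to
a literal $u_i$ or $1-u_i$. We then call $i$ its \emph{literal
coordinate}. Sections are Boolean functions, so the subroutines
of~\cite{liu,zhang} apply to them.

\begin{lem}[Literal subroutines; {\cite[Section 4]{zhang}}]\label{lem:literal}
There is an $O(1)$-query procedure $\IL$ that passes every section that
is a literal, and passes a nonspecial section with probability at most
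$0.01$. For a special section with literal coordinate $i$ and any
$P\subseteq[n]$, one can decide whether $i\in P$ with error $\delta$
using $O(\log(2/\delta))$ queries.
\end{lem}

For the second part, flip the bits of $P\cap B$ in a uniform $u$. With
probability at least $3/4$, the value of $g$ changes exactly when
$i\in P$. The next lemma runs the greater-than protocol of
Nisan~\cite{nisan} on top of this test.

\begin{lem}[Comparing hidden entries]\label{lem:compare}
Given special sections with literal coordinates $i,i'$ and a known
vector $\rho\in\R^n$, the sign of $\rho_i-\rho_{i'}$ can be found with
error $\delta$ using $O(\log\log n+\log(2/\delta))$ queries.
\end{lem}
\begin{proof}
Replace each entry of $\rho$ by its rank among the distinct entries,
written with $\lceil\log_2n\rceil$ bits. To test whether the ranks at
$i$ and $i'$ share a prefix of given length, evaluate a constant number
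of random parities of both prefixes by Lemma~\ref{lem:literal}. This has
error at most $1/3$ and costs $O(1)$ queries. Find the first differing
position, if any, by \ref{f:search}, and read that bit at $i$.
\end{proof}

\subsection{The Algorithm}
Let $f_S(x)$ be the value of $f$ after the entries of $x$ outside $S$
are set to zero. The first two steps follow Bshouty~\cite{bshouty19}.

\begin{algorithm}[H]
\caption{Testing $\HS_k$ for $k\in\{1,2\}$}
\begin{enumerate}[leftmargin=*,itemsep=3pt]
\item Assign each coordinate independently to one of $100$ blocks. Set
$S=\varnothing$.
\item Draw $\lceil12/\epsilon\rceil$ samples. If none has
$f(x)\ne f_S(x)$, go to step 3. Otherwise zero the blocks outside $S$
one at a time until $f$ changes. Add the block causing the change to
$S$, and store the resulting section. Reject if it fails $\IL$ or is
section number $k+1$. Repeat this step.
\item Draw $m=O(\epsilon^{-1}\log(2/\epsilon))$ fresh samples and label
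them by $f_S$. Let $I$ be the unknown set of literal coordinates of the
stored sections.
\item With total error at most $0.01$, compare every two samples in each
coordinate of $I$. If $|I|=2$, also find the orientation of every three
samples projected to $\R^I$.
\item Accept if and only if these data show that the projected positive
and negative samples have disjoint convex hulls.
\end{enumerate}
\end{algorithm}

\subsection{Analysis of the Algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first implement step 4 for special sections. Comparisons within a
coordinate use Lemma~\ref{lem:literal}. For $I=\{i,i'\}$ and samples
$x,x',x''$, put $p=x'-x$ and $q=x''-x$. The orientation is the sign of
$p_iq_{i'}-q_ip_{i'}$, and the signs of the four factors are known. They
determine the answer if $p_ip_{i'}=0$. Otherwise apply
Lemma~\ref{lem:compare} to $\rho_l=q_l/p_l$, taking $\rho_l=0$ where
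$p_l=0$. The cost is $O(m^2\log m)$ for $k=1$ and
$O(m^3(\log\log n+\log m))$ for $k=2$. This dominates the other steps.

The hulls of two finite planar sets meet exactly when a point of one
lies in a possibly degenerate triangle of the other, or a segment of one
crosses a segment of the other. The data of step 4 determine both
conditions. So, if those data are correct, step 5 accepts exactly when a
halfspace on $I$ fits the labels.

Let $f\in\HS_k$. With probability at least $0.99$, its relevant
coordinates lie in different blocks. Each stored section is then a
literal, at most $k$ are found, and $f_S$ is a halfspace on $I$. The
tester accepts unless step 4 errs.

Let $f$ be $\epsilon$-far. Step 2 runs at most three times. The
probability of reaching step 3 with $f_S$ more than $\epsilon/2$ from
$f$, or with a nonspecial section, is at most $3e^{-6}+0.02$. In the
remaining case $f_S$ has distance at least $\epsilon/2$ from the
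halfspaces on $I$, whose VC dimension is at most three. By \ref{f:vc},
the tester then accepts with probability at most $0.02$.
\end{proof}

\section{A tight lower bound for three or more features}\label{sec:three}
We may assume that $k\log(n/k)$ exceeds a large constant. Otherwise it
is enough that one query is needed when $\D$ is uniform on three
collinear points.

\subsection{Encoding numbers by hidden coordinates}
With $C_0$ from \ref{f:code}, set
\[
m=\max\Bigl\{1,\Bigl\lfloor\frac{k}{96C_0}\Bigr\rfloor\Bigr\},\qquad
r=\Bigl\lfloor\log_{16}\frac{n}{6C_0m}\Bigr\rfloor,\qquad N=2^{rm}.
\]
Then $m=\Omega(k)$ and $\log N=\Omega(k\log(n/k))$. Let
$\Gamma=\{(i+\frac12)/N:0\le i<N\}$. For $x\in[i/N,(i+1)/N)$, write
$\langle x\rangle=(i+\frac12)/N$.

Run the circuit of \ref{f:code} bitwise on words of $2r$ bits. Each input
word holds two base-$2^r$ digits, so the $m$ input words specify a pair
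$(a,b)\in\Gamma^2$. We form three disjoint groups $G_1,G_2,G_3$ of
coordinates. Group $G_j$ consists of $k_j\ge\lfloor k/3\rfloor$ blocks,
where $k_1+k_2+k_3=k$:
\begin{itemize}[itemsep=0pt]
\item for each input node, a block with one coordinate per word;
\item for each gate, a block with one coordinate per pair of incoming words;
\item enough singleton blocks to reach $k_j$.
\end{itemize}
This uses at most $k+3C_0m16^r\le n$ coordinates. The others are zero in
all samples, and we ignore them.

A \emph{transversal} of $G_j$ contains one coordinate from each block.
Evaluating the circuit on $(a,b)$ gives a transversal $I_j(a,b)$, which
we call \emph{valid}. The construction has three properties.
\begin{enumerate}[label=(E\arabic*),leftmargin=*,itemsep=2pt]
\item\label{e:distance} Distinct valid transversals differ in at least
$\delta k$ blocks, for an absolute $\delta>0$.
\item\label{e:wires} A transversal $K$ is valid exactly when $z(K)=0$ for
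all \emph{wire vectors} $z\in\R^{G_j}$. To define the vector of a wire,
read words as integers. On the block of its source node, $z$ is that
node's word. On the block of its target gate, $z$ is minus the word
received on this wire. It is zero elsewhere.
\item\label{e:values} There are $\alpha_j,\beta_j,e_j\in\R^{G_j}$ whose
sums over $I_j(a,b)$ are $a$, $b$, and $1$. Take $e_j$ to be the indicator
of one block. For $\alpha_j$ and $\beta_j$, put each digit times its place
value on the input blocks, and add $e_j/(2N)$.
\end{enumerate}

\subsection{The instances and their distance}
Alice holds a uniform $(s,t)\in[0,\frac12]^2$, which defines the line
$\ell(a)=(1-a)s+at$. Bob holds $(a,b)$, where $a\in\Gamma$ is uniform and
independent of $(s,t)$. With $\gamma=4/N$, set
\[
b=\ell(a)\ \text{ under }\YES,\qquad b=\ell(a)+\gamma\ \text{ under }\NO.
\]
Put $I_1=I_1(\langle s\rangle,\langle s\rangle)$,
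$I_2=I_2(\langle t\rangle,\langle t\rangle)$, and
$I_3=I_3(a,\langle b\rangle)$. The honest function is
\[
h(y)=\one[w^*\cdot y\ge0],\qquad
w^*=\one_{I_3}-(1-a)\one_{I_1}-a\one_{I_2}.
\]
It is $k$-sparse. Define the fixed vectors
\[
p=e_1+e_3-\alpha_3,\qquad p'=e_2+\alpha_3,\qquad
v=\beta_1+\beta_2+\beta_3-\tfrac2Ne_3.
\]
Let $Z$ be spanned by $p$, $p'$, the wire vectors, and the vectors
$\one_B-\one_{B'}$ for blocks $B,B'$ in the same group. Every $w^*$ is
orthogonal to $Z$. Also
$w^*\cdot v=\langle b\rangle-(1-a)\langle s\rangle-a\langle t\rangle-2/N$.
Rounding moves a number by at most $1/(2N)$, so
\begin{equation}\label{eq:sign}
w^*\cdot v<0\ \text{ under }\YES,\qquad w^*\cdot v>0\ \text{ under }\NO.
\end{equation}

For a large number $\Lambda$, let $\D$ be the equal mixture of five
distributions: the standard Gaussians on $\R^{G_1}$, $\R^{G_2}$, and
$\R^{G_3}$; the standard Gaussian on $Z$ multiplied by $\Lambda$; and
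the point mass at $\Lambda v$. It does not depend on the players'
inputs. Put $\mathcal A=\R^{G_1}\cup\R^{G_2}\cup\R^{G_3}\cup Z$, and note
that $\Lambda v\notin\mathcal A$.

\begin{lem}[Distance]\label{lem:distance}
There are an absolute $\epsilon_0>0$ and a number $\Lambda=\Lambda(n,k)$
such that, for every $\NO$ input, any function that agrees with $h$ on
$\mathcal A$ and is zero at $\Lambda v$ is $\epsilon_0$-far.
\end{lem}
\begin{proof}
Fix a small $\epsilon_0$ and suppose no $\Lambda$ works. There are
finitely many vectors $w^*$. So for one of them, along a sequence
$\Lambda\to\infty$, there are $k$-sparse halfspaces
$\one[w\cdot x\ge\theta]$ with error below $5\epsilon_0$ on each of the
five components. Let $w_j$ be the part of $w$ in $G_j$, and put
$(\sigma_1,\sigma_2,\sigma_3)=(-1,-1,1)$.

On $\R^{G_j}$, the function $h$ is a homogeneous halfspace with normal
$\sigma_j\one_{I_j}$ and Gaussian mean $1/2$. Our halfspace has mean
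within $5\epsilon_0$ of $1/2$ there. Hence $w_j\ne0$ and
$|\theta|\le\|w_j\|$, and replacing $\theta$ by zero changes it on
measure below $5\epsilon_0$. Homogeneous halfspaces whose normals form an
angle $\vartheta$ disagree on Gaussian measure $\vartheta/\pi$. Thus
$u_j=\sigma_jw_j/\|w_j\|$ satisfies
\begin{equation}\label{eq:angle}
\bigl\|u_j-\one_{I_j}/\sqrt{k_j}\bigr\|\le10\pi\epsilon_0.
\end{equation}
Rescale so that $\min_j\|w_j\|=1$, and hence $|\theta|\le1$. The
projection of $w$ on $Z$ has norm at most $1/\Lambda$. Otherwise the
halfspace would be zero on more than $0.15$ of the fourth component,
where $h=1$. The fifth component gives $w\cdot v\le1/\Lambda$.

The vector in \eqref{eq:angle} has at most $2k$ nonzero entries, and
$k_j\ge k/5$. For small $\epsilon_0$, the entries of $u_j$ therefore sum
to at least $\sqrt{k_j}/2$. The differences between its block sums tend
to zero, because $\one_B-\one_{B'}\in Z$. So eventually all $k$ blocks
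have nonzero sum, and $w$ has exactly one nonzero entry in each.

Pass to a subsequence on which each $w_j$ has a fixed support $K_j$. Then
$u_j\to\one_{K_j}/\sqrt{k_j}$. This limit is orthogonal to the wire
vectors, so $K_j$ is valid by \ref{e:wires}. If
$10\pi\epsilon_0<\sqrt{2\delta}$, then \ref{e:distance} and
\eqref{eq:angle} force $K_j=I_j$. A limit point of $w/\|w\|$ is thus a
unit vector $\sum_jc_j\one_{I_j}$ with $c_3\ge0$. Orthogonality to $p$
and $p'$ makes it equal to $c_3w^*$, so $c_3>0$. Its inner product with
$v$ is at most zero, contradicting \eqref{eq:sign}.
\end{proof}

\subsection{Two estimates for points and lines}
Let $\lambda$ be the uniform probability measure on $\Gamma\times[0,1)$.
For $g\in L^2(\lambda)$ and $c\in\{0,\gamma\}$, define
\[
(T_cg)(s,t)=\E_{a\in\Gamma}\,g(a,\ell(a)+c).
\]
Norms of functions of $(s,t)$ refer to Alice's distribution.

\begin{lem}[Spreading]\label{lem:spread}
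Every measurable $S$ satisfies
$\|T_0\one_S\|^2\le12\lambda(S)^{3/2}+4\lambda(S)/N$.
\end{lem}
\begin{proof}
Let $\nu_a$ be the length of $\{b:(a,b)\in S\}$. The variable $\ell(a)$
has density at most $4$. For $a\ne a'$, the pair $(\ell(a),\ell(a'))$ has
density at most $4/|a-a'|$. Separating the pairs with $|a-a'|\le\eta$
gives
\[
\|T_0\one_S\|^2\le4\,\E_{a,a'}\,\nu_a
 \min\Bigl\{1,\frac{\nu_{a'}}{|a-a'|}\Bigr\}
\le4\lambda(S)\Bigl(2\eta+\frac1N+\frac{\lambda(S)}\eta\Bigr),
\]
where the minimum is read as $1$ for $a=a'$. Take $\eta=\sqrt{\lambda(S)}$.
\end{proof}

\begin{lem}[A small shift]\label{lem:shift}
The operator norm of $T_0-T_\gamma$ is $O(\sqrt{\log N/N})$.
\end{lem}
\begin{proof}
Extend $g$ by zero to $\Gamma\times\R$, and let $\widehat g(a,\xi)$ be
its Fourier transform in the second variable. Write $\ell(a)=s+a\tau$
with $\tau=t-s$. Enlarging the range of $s$ to $\R$ and applying
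Plancherel's identity gives
\[
\|(T_0-T_\gamma)g\|^2\le4\int_\R|1-e^{2\pi i\gamma\xi}|^2
\int_{-1/2}^{1/2}\bigl|\E_a\,\widehat g(a,\xi)e^{2\pi ia\tau\xi}\bigr|^2
\,d\tau\,d\xi.
\]
Expand the inner square and use
\[
\Bigl|\int_{-1/2}^{1/2}e^{2\pi i(a-a')\tau\xi}d\tau\Bigr|
\le\min\Bigl\{1,\frac1{\pi|\xi||a-a'|}\Bigr\},\qquad
|1-e^{2\pi i\gamma\xi}|^2\le4\min\{1,\pi\gamma|\xi|\}.
\]
The product of these bounds is at most $4\min\{1,\gamma/|a-a'|\}$. For
each $a$, this has average $O(\log N/N)$ over $a'\in\Gamma$. Now use
$2|\widehat g(a,\xi)\widehat g(a',\xi)|\le
|\widehat g(a,\xi)|^2+|\widehat g(a',\xi)|^2$ and integrate over $\xi$.
\end{proof}

\subsection{The surrogate}
Put $d=\lfloor N^{1/12}\rfloor$. For a query $y$, define
\[
\phi_y(a,b)=y\bigl(I_3(a,\langle b\rangle)\bigr),\qquad
L_y(a)=(1-a)\,y(I_1)+a\,y(I_2).
\]
Then $h(y)=\one[\phi_y(a,b)\ge L_y(a)]$. The function $\phi_y$ depends
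only on $y$, and Alice knows the affine function $L_y$. Call
$(a,b,\phi_y(a,b))$ Bob's \emph{lifted point}, and call
$\{(\tau,\ell(\tau),L_y(\tau)):\tau\in\R\}$ Alice's \emph{lifted line}.

The graph of $\phi_y$ consists of $N^2$ segments. Place $d^4$ equally
spaced points on each, and apply \ref{f:partition} to obtain a polynomial
$P_y$ that depends only on $y$. For a component $C$ of $\{P_y\ne0\}$, let
$S_C$ be the set of pairs $(a,b)$ whose lifted point is in $C$. A segment
either lies in the zero set or is cut by it into at most $d+1$ intervals.
Hence
\begin{equation}\label{eq:cells}
\lambda(S_C)\le O(d^{-3})+(d+1)/d^4=O(d^{-3}).
\end{equation}

Define the \emph{level} $\lev_y(a,b,z)$ as twice the number of distinct
real roots of $P_y(a,b,\cdot)$ below $z$, plus one if $z$ is a root. It
is nondecreasing in $z$. If $P_y(a,b,\cdot)$ is identically zero, set the
level to zero. Appendix~\ref{sec:levels} proves the following form of an
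observation from~\cite{aronovsharir}.

\begin{lem}[Levels along a line]\label{lem:levels}
On any line in $\R^3$, the level is locally constant outside a set of at
most $4d^2$ points.
\end{lem}

Let $\bar a=\lfloor d^3a\rfloor/d^3$. The surrogate is given by the same
rule under $\YES$ and $\NO$. Set $F=h$ on $\mathcal A$, set
$F(\Lambda v)=0$, and for every other $y$ set
\begin{equation}\label{eq:surrogate}
F(y)=\one\bigl[\lev_y(a,b,\phi_y(a,b))\ge
\lev_y(\bar a,\ell(\bar a),L_y(\bar a))\bigr].
\end{equation}
To make $F$ measurable, group these other queries by the answers of the
finitely many honest functions, and apply \eqref{eq:surrogate} to one
fixed representative of each group. This affects no estimate below.

\begin{lem}[Accuracy on incident pairs]\label{lem:accuracy}
For every fixed $y$, $\Pr_{\YES}[F(y)\ne h(y)]=O(d^{-1/4})$.
\end{lem}
\begin{proof}
There is no error on $\mathcal A$, and none at $\Lambda v$ by
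\eqref{eq:sign}. For other queries we exclude three events.

\emph{The polynomial $P_y(a,b,\cdot)$ vanishes identically.} Some
coefficient of a power of $z$ in $P_y$ is a nonzero polynomial in $(a,b)$.
For all but $d$ values of $a$, it has finitely many roots $b$. Given $a$,
the variable $b$ has a density. So the probability is at most $d/N$.

\emph{The lifted line has different levels at $\bar a$ and $a$.} Fix
Alice's input. By Lemma~\ref{lem:levels}, $a$ must lie in one of $4d^2$
intervals of length $d^{-3}$. The probability is $O(1/d)$.

\emph{The lifted point is in a component met by the lifted line.} A line
meets at most $d+1$ components. By Cauchy--Schwarz,
Lemma~\ref{lem:spread}, \eqref{eq:cells}, and $\sum_C\lambda(S_C)\le1$,
the probability is
\[
\E_{s,t}\sum_{C\text{ met}}T_0\one_{S_C}(s,t)
\le\Bigl((d+1)\sum_C\|T_0\one_{S_C}\|^2\Bigr)^{1/2}=O(d^{-1/4}).
\]

Suppose none of these events occurs. Since $b=\ell(a)$, rule
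\eqref{eq:surrogate} compares the levels of $(a,b,\phi_y(a,b))$ and
$(a,b,L_y(a))$. If the levels differ, monotonicity gives $F(y)=h(y)$. If
they are equal and odd, both heights are the same root, so $F(y)=h(y)=1$.
If they were equal and even, the vertical segment between the points
would avoid the zero set, and the third event would occur.
\end{proof}

\subsection{Indistinguishability}
A subset of $X\times Y$ is \emph{blocky}~\cite{hhh} if it has the form
$\bigcup_iX_i\times Y_i$, with the $X_i$ pairwise disjoint and the $Y_i$
pairwise disjoint. For a blocky set $W$ of input pairs, Cauchy--Schwarz
gives
\begin{equation}\label{eq:blocky}
\bigl|\Pr_{\YES}[W]-\Pr_{\NO}[W]\bigr|
\le\sum_i\|\one_{X_i}\|\,\|(T_0-T_\gamma)\one_{Y_i}\|
\le\|T_0-T_\gamma\|.
\end{equation}
The next lemma uses the divide-and-conquer recursion for dominance
problems~\cite{bentley}.

\begin{lem}[Intersections of comparisons]\label{lem:comparisons}
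Let $W=\{(x,u)\in X\times Y:V_i(u)\ge U_i(x)\text{ for all }i\le Q\}$.
If $(V_1(u),\ldots,V_Q(u))$ takes at most $2^H$ values, then $W$ is a
disjoint union of at most $M(H,Q)=\sum_{i\le Q}\binom Hi$ blocky sets.
\end{lem}
\begin{proof}
If $Q=0$ or $H=0$, then $W$ is a rectangle. Otherwise sort the value
vectors by their first entry. This splits $Y$ into $Y_0,Y_1$, each with
at most $2^{H-1}$ vectors, such that $V_1\le c$ on $Y_0$ and $V_1\ge c$ on
$Y_1$ for some $c$. Put $X_0=\{U_1\le c\}$ and $X_1=X\setminus X_0$.

The set $W$ misses $X_1\times Y_0$. On $X_0\times Y_1$ the first
comparison always holds, so by induction $M(H-1,Q-1)$ sets suffice there.
Each of $X_0\times Y_0$ and $X_1\times Y_1$ needs at most $M(H-1,Q)$ sets.
These two parts share no row or column, so their sets can be merged in
pairs. Pascal's identity completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
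Let $Q=\lfloor c\log_2N\rfloor$ for a small constant $c<1/48$, and fix a
tree of depth $Q$. By Lemma~\ref{lem:distance}, $F$ is $\epsilon_0$-far
under $\NO$. By Lemma~\ref{lem:accuracy}, under $\YES$ the functions $F$
and $h$ agree on every query of the tree, except with probability
$O(2^Qd^{-1/4})=o(1)$. This is condition (a) of Lemma~\ref{lem:principle}.

For condition (b), fix an accepting leaf and restrict Bob to one of the
$d^3$ values of $\bar a$. Each answer of $F$ then compares an integer
known to Bob with an integer known to Alice. This is explicit in
\eqref{eq:surrogate}. On $\R^{G_1}\cup\R^{G_2}$ the answer depends only on
Alice, since $0<a<1$. On $\R^{G_3}$ it depends only on Bob, and on
$Z\cup\{\Lambda v\}$ it is constant. The negation of an integer comparison
$V\ge U$ is the comparison $-V\ge1-U$. So the inputs reaching the leaf
form a set as in Lemma~\ref{lem:comparisons}.

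Apply Lemma~\ref{lem:levels} to the $N^2$ segments of each of the $Q$
graphs. It shows that Bob's vector of integers takes
$O(N^2Qd^2)\le N^3$ values, so we may take $H=3\log_2N$. Summing
\eqref{eq:blocky} over leaves, values of $\bar a$, and blocky sets, the
two acceptance probabilities differ by at most
\[
d^3\,2^Q\,M(H,Q)\,\|T_0-T_\gamma\|
\le N^{1/4}\Bigl(\frac{2eH}{Q}\Bigr)^Q\,O\Bigl(\sqrt{\frac{\log N}N}\Bigr).
\]
For small $c$ the middle factor is at most $N^{1/8}$, so this is $o(1)$.
By Lemma~\ref{lem:principle}, a tester needs more than
$Q=\Omega(k\log(n/k))$ queries.
\end{proof}

\section{A lower bound for two features}\label{sec:two}
Let $Q$ be large, and set
\[
R=8^Q,\qquad J=2400Q^2,\qquad L=R^{J+2}.
\]
We rule out $Q$-query testers when $n\ge2\cdot3^L$. Since
$\log L=O(Q^3)$, this proves Theorem~\ref{thm:two}. As before, surplus
coordinates are ignored.

\subsection{The instances and the surrogate}
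Index the coordinates by $\{1,2\}\times\{0,1,2\}^L$. For a query $y$,
write $\phi(a)=y_{(1,a)}$ and $\psi(b)=y_{(2,b)}$. Let $a_{\le s}$ be the
prefix of $a$ of length $s$.

In the \emph{neutral} experiment, choose a scale $j\in[J]$ and a depth
$t\in\{0,\ldots,L-1\}$ uniformly and independently. Then choose uniform
strings $a,b$ subject to $a_{\le t}=b_{\le t}$. The distribution $\YES$
conditions on $(a_{t+1},b_{t+1})=(0,1)$, and $\NO$ conditions on
$(a_{t+1},b_{t+1})=(2,1)$. The honest function is
$h(y)=\one[\phi(a)\ge\psi(b)]$.

Let $v_{(i,c)}=\sum_lc_l3^{-l}$, and let $e$ be the indicator of the
coordinates $(1,c)$. The distribution $\D$ puts mass $1/8$ on each of
$0,\one,e,v$, and spreads the remaining $1/2$ uniformly over $\{0,1\}^n$.
We set $F=h$ on $\{0,1\}^n$ and $F(v)=0$. Under $\YES$ we have $h(v)=0$
as well.

These values already make $F$ $1/8$-far under $\NO$. A halfspace that
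ignores $(1,a)$ or $(2,b)$ errs on at least a quarter of the cube. A
halfspace on exactly these two coordinates errs at one of $0,\one,e,v$.
Indeed, the projection of the negative point $v$ lies in the triangle
whose vertices $(0,0),(1,1),(1,0)$ are positive.

Now fix any other query $y$. For each prefix, take the $R$ quantiles of
orders $1/R,2/R,\ldots,1$ of $\psi$ on a uniform extension of that prefix.
Call them its \emph{cut points}. An interval containing none of them has
probability at most $1/R$ under this law.

Write $t$ in base $R$, with digit positions $0,\ldots,J+1$, and let $t_i$
be $t$ rounded down to a multiple of $R^i$. Let $S_i$ be the set of
numbers obtained from $t$ by lowering one digit, in a position at least
$i$, to any smaller value. Every member of $S_i$ is less than $t_i$. The
cut points of the prefixes $b_{\le s}$ with $s\in S_i$ divide $\R$ into
single points and open intervals. Call this partition $\mathcal P_i$, and
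let $E_i$ be its cell containing $\phi(a)$. Then
\[
E_0\subseteq E_1\subseteq\cdots\subseteq E_{J+1},\qquad
|\mathcal P_0|\le2R^2(J+2)+1\le R^3.
\]
Let $\mu$ be the law of $\phi$ on a uniform extension of $b_{\le t}$. Put
$u=t_j+R^j$, so that $t_j\le t<u\le L$. Let $\hat a$ be $a_{\le u}$ with
symbol $t+1$ replaced by $0$. Define $F(y)$ in two steps, using a fixed
rule for ties and empty votes.
\begin{enumerate}[itemsep=2pt]
\item Let $\widehat E$ be the cell of $\mathcal P_{j-1}$ inside $E_{j+1}$
of largest $\mu$-measure.
\item Output the majority of $\one[\phi(a')\ge\psi(b)]$ over the
extensions $a'$ of $\hat a$ with $\phi(a')\in\widehat E$.
\end{enumerate}
The string $a$ enters this rule only through $\hat a$ and the coarse cell
$E_{j+1}$.

\subsection{Accuracy of the surrogate}
Call a scale $i\in[J]$ \emph{bad} for $y$ if
$\mu(E_{i+1})\ge2\mu(E_{i-1})$. This depends only on $y$ and $(t,a,b)$.
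If $j$ is not bad, then $\widehat E=E_{j-1}$.

\begin{lem}[Few bad scales]\label{lem:scales}
For fixed $y$ in the neutral experiment, at most $24Q$ scales are bad,
except with probability $1/R$.
\end{lem}
\begin{proof}
Given $(t,b)$, the value $\phi(a)$ has law $\mu$. Since
$|\mathcal P_0|\le R^3$, we have $\mu(E_0)\ge R^{-4}$ except with
probability $1/R$. In that case the product
$\prod_{i=1}^J\mu(E_{i+1})/\mu(E_{i-1})$ telescopes to at most
$R^8=2^{24Q}$. Every factor is at least one.
\end{proof}

\begin{lem}[The vote]\label{lem:vote}
For fixed $y$ in the neutral experiment, take the vote of step 2 with
$a_{\le u}$ and $E_{j-1}$ in place of $\hat a$ and $\widehat E$. It
differs from $h(y)$ with probability at most $\sqrt{2/R}$.
\end{lem}
\begin{proof}
Condition on $(j,t,b,a_{\le u})$. Only the cell of $\mathcal P_{j-1}$
containing $\psi(b)$ can cause an error. Let $p_-$ and $p_+$ be the
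probabilities that $\phi(a)$ is in this cell and is respectively less
than, or at least, $\psi(b)$. The error probability is
$\min\{p_-,p_+\}\le\sqrt{p_-p_+}$. So it suffices to prove
$\E[p_-p_+]\le2/R$.

Let $a'$ be an independent uniform extension of $a_{\le u}$. Then
$\E[p_-p_+]$ is the probability that $\phi(a)<\psi(b)\le\phi(a')$, with
all three values in one cell. On this event the interval
$K=[\phi(a),\phi(a')]$ contains $\psi(b)$ and no cut point of
$\mathcal P_{j-1}$.

Now condition instead on $j,a,a'$ and all digits of $t$ except digit
$j-1$. That digit does not affect $u$, so $t$ is uniform on $R$ values
$s_1<\cdots<s_R$. Given $t=s_l$, the string $b$ is a uniform extension of
$a_{\le s_l}$. Let $q_l$ be the probability that $\psi(b)\in K$ in this
case. When $t=s_l$, the depths $s_1,\ldots,s_{l-1}$ belong to $S_{j-1}$,
so the event requires $q_1,\ldots,q_{l-1}\le1/R$. At most one index $l$
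meets this requirement and has $q_l>1/R$. Averaging over $l$ gives
probability at most $2/R$.
\end{proof}

\subsection{Indistinguishability}
\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix a tree of depth $Q$. We check the conditions of
Lemma~\ref{lem:principle}.

The law $\YES$ has density at most $9$ relative to the neutral law, and
under it $\hat a=a_{\le u}$. The exceptional event of
Lemma~\ref{lem:scales} or Lemma~\ref{lem:vote} therefore occurs for some
query of the tree with probability at most
$9\cdot2^Q(1/R+\sqrt{2/R})=o(1)$. The path followed on $h$ and the bad
scales of its queries are determined by $(t,a,b)$, which is independent
of $j$. If each query on the path has at most $24Q$ bad scales, then $j$
is bad for one of them with probability at most $24Q^2/J=0.01$. Outside
these events, $F$ and $h$ agree along the path. This proves (a).

For (b), form a tuple $X$ with one entry for each query of the tree
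other than $v$. For a query in $\{0,1\}^n$, record $\phi(a)$. For any
other query, record the position of $\phi(a)$ relative to the cut points
of \emph{all} prefixes $a_{\le s}$ with $s<t_{j+1}$. Together with
$(j,t,b)$, this position determines $E_{j+1}$. So $(j,t,b,\hat a,X)$
determines the output of the tree on $F$.

Fix $j$ and $t_{j+1}$ in the neutral experiment. Then $X$ is a function
of the uniform string $a$, and its entropy in nats is at most
\[
H=2^Q\ln(2RL+1)=O(2^QQ^3).
\]
The window $(t_j,u]$ is uniform among $R$ consecutive disjoint windows,
independently of $a$. By the chain rule, the mutual information between
$X$ and the symbols of $a$ in this window, given $a_{\le t_j}$, is at
most $H/R$ on average. By Pinsker's inequality, the conditional laws of
$X$ given $a_{\le u}$ and given $a_{\le t_j}$ have expected total
variation distance at most $\sqrt{H/R}$.

Under each of $\YES$ and $\NO$, the law of $(j,t,a)$ has density at most
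$3$ relative to the neutral law. Also, given $(j,t,b,a_{\le u})$, the
rest of $a$ is uniform. So in either case, redrawing $X$ from its neutral
conditional law given $(j,t,a_{\le t_j})$ moves the law of
$(j,t,b,\hat a,X)$ by at most $3\sqrt{H/R}$. After this change the two
laws coincide, because $(j,t,b,\hat a)$ has the same law under $\YES$ and
$\NO$ and determines $a_{\le t_j}$. The acceptance probabilities thus
differ by at most $6\sqrt{H/R}=o(1)$, which proves (b). Every honest
function here is a comparison, as the theorem requires.
\end{proof}

\section{Conclusions}
Literal localization extends from the Boolean cube to real features, but
it does not make sparse halfspaces testable at a cost independent of the
dimension. At small constant accuracy, one feature costs $O(1)$ queries
and two cost $(\log\log n)^{\Theta(1)}$. For $3\le k\le n/2$, no
distribution-free tester improves on learning by more than a constant
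factor.

The exact complexity for two features remains open, as does the optimal
dependence on $\epsilon$. Our hard distributions place mass on or very
near the separating hyperplane, so we make no claim under a margin
assumption. It would also be interesting to find surrogates for other
sparse geometric classes, such as polynomial threshold functions of few
features.

\appendix
\section{Levels Along a Line}\label{sec:levels}
\begin{proof}[Proof of Lemma~\ref{lem:levels}]
Parametrize the line affinely as $(a(\tau),b(\tau),z(\tau))$, and put
\[
A(\tau,\zeta)=P_y\bigl(a(\tau),b(\tau),z(\tau)+\zeta\bigr).
\]
This polynomial has degree at most $d$. If it is zero, so is the level on
the whole line. Otherwise $A(\tau,\cdot)$ vanishes identically for at most
$d$ values of $\tau$, which we exclude.

Let $G$ be the product of the distinct irreducible factors of $\zeta A$
that involve $\zeta$. Its leading coefficient in $\zeta$ has at most $d$
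zeros. The resultant in $\zeta$ of $G$ and $\partial G/\partial\zeta$ is a
nonzero polynomial in $\tau$ of degree at most $d(d+1)$. Exclude the zeros
of both. In total we have excluded at most $d^2+3d\le4d^2$ values.

On each remaining interval, $G(\tau,\cdot)$ has constant degree and simple
roots. Its real roots move continuously, stay real, and never meet. One
of them is always zero, so the number of negative roots is constant. These
are exactly the distinct negative roots of $A(\tau,\cdot)$. If $\zeta$
divides $A$, then zero is always a root of $A(\tau,\cdot)$. If not, it is
never one on the interval, since it would be a double root of
$G(\tau,\cdot)$. The level is therefore constant on the interval.
\end{proof}

\end{document}
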